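# The Minimum-Phase Property of Homogeneous Populations of TCLs and Its Failure under Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether regulating the aggregate power of thermostatically controlled loads (TCLs) through a broadcast set-point also regulates the unmeasured state of the population. The model is the coupled Fokker–Planck system on the whole temperature axis, without forced switching. For identical loads, at any positive noise level, we prove an exponential output-input stability estimate near every steady state whose set-point lies between the ON and OFF equilibrium temperatures. If the thermal time constant is sufficiently long and the duty cycle stays away from 0 and 1, a global result holds. Every set-point signal that keeps the power constant then converges exponentially, together with the temperature distribution, and for varying power the asymptotic deviation from steady state is at most proportional to the ramp rate. Even the local property can fail for heterogeneous loads. For an asymmetric thermostat cycle and sufficiently weak noise, any interval of thermal capacitances, however short, supports a population whose power is exactly constant under a nonconstant periodic set-point.

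*Key words:* Aggregate power tracking, Fokker–Planck equations, minimum-phase systems, output-input stability, thermostatically controlled loads.

## 1 Introduction

A large population of air conditioners can follow a power reference if a central unit moves their common temperature set-point [3]. The population is described by two Fokker–Planck equations, coupled at the ends of the deadband [14]. Input-output linearization of this model yields tracking controllers that need few measurements [7,17,18]. In particular, Zhang, Zheng and Zhu [16] use only the densities at the ends of the deadband. They prove finite-time input-to-state stability of the tracking error with respect to a state-dependent disturbance.

Any such design leaves an infinite-dimensional part of the system unobserved. The power could be constant while the loads cycle in clusters and the set-point oscillates to compensate. The property that excludes this is the minimum-phase property. For the internal dynamics, [16] establishes mass conservation and non-negativity, and [18] obtains $L^1$ estimates. These properties do not exclude sustained oscillations. A transfer function for noiseless identical loads is derived in [10]. For a different, randomized architecture, the minimum-phase property is observed numerically in [15]. We know of no proof or disproof for the Fokker–Planck model under set-point control.

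This paper studies the question for the physical power, without fixing a controller. The results are as follows.

- A homogeneous population is locally exponentially output-input stable, a nonlinear form of the minimum-phase property [12]. This holds for every deadband width and positive noise level, provided the steady set-point lies between the ON and OFF equilibrium temperatures (Theorem 4.1).
- For a sufficiently long thermal time constant and a duty cycle bounded away from 0 and 1, no smallness of the initial error or of the control is needed. Constant power forces exponential convergence, and slowly varying power forces the state to follow the corresponding steady states (Theorem 4.2).
- Heterogeneity is known to damp open-loop oscillations [2], but it can destroy the minimum-phase property. For an asymmetric cycle, an arbitrarily small spread of capacitances suffices if the noise is weak enough (Theorem 5.1).

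The proof starts from a link with price formation. At constant power, the model becomes the Lasry–Lions free boundary problem [11] with two Ornstein–Uhlenbeck drifts. Without drift, local stability on a bounded interval is known [8]. Also without drift, Caffarelli, Markowich and Pietschmann [4] reduce the problem to the heat equation by summing translates of the densities. We borrow this summation.

Translations do not commute with the thermal drift, so the reduction of [4] fails here. The main new step is a Gaussian weighting of the sum that restores one side of the maximum principle. A Wald-type identity replaces the other side. Recent convergence results for integrate-and-fire networks [9,13] treat a related operator. There the input is a given function of the boundary flux, whereas here it is unknown. Those results are not used below.

Section 2 collects preliminaries and Section 3 states the model. Sections 4 and 5 treat homogeneous and heterogeneous populations. Section 6 concludes, and the appendix proves a lemma on periodic responses.

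## 2 Notations and preliminaries

### 2.1 Notations

Primes and dots denote derivatives in $x$ and $t$. We write $x_+=\max\{x,0\}$, $\delta_x$ for a Dirac mass, and $\operatorname{osc}$ for supremum minus infimum. Suprema and upper limits of functions defined almost everywhere are essential ones. Differential equations and inequalities are understood in distributions. We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$.

### 2.2 Positivity of supersolutions

**Lemma 2.1.** *Let $D>0$ and $B\ge0$. Let $Q$ be the sum of a locally bounded non-negative function of $x$ and a locally finite family of positive point masses. Let $y\ge0$ be continuous, with $y'$ locally bounded, and suppose that*
$$\partial_ty\ge Dy''-B|y'|-Qy$$
*in a bounded rectangle.*

*(a) If $y>0$ on the parabolic boundary, then $y>0$ in the closed rectangle.*

*(b) If the rectangle is $(-R-1,R+1)\times(s,s+2)$, then*
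$$y(x,t)\ge c\int_{-R}^Ry(\xi,s)\,d\xi\qquad(|x|\le R,\ s+1\le t\le s+2).$$
*Here $c>0$ depends only on $D,B,R$ and on bounds for the two parts of $Q$ in the rectangle.*

**Proof.** Let $c_j\delta_{x_j}$ be the point masses in the interval, and divide $y$ by $\exp(\sum_jc_j|x-x_j|/2D)$. The point masses cancel. The quotient is a weak supersolution of a linear parabolic equation with bounded measurable coefficients. Part (a) is the weak maximum principle. Part (b) follows by comparison with the Dirichlet Green function. On compact interior sets, and for time lags in $[1,2]$, this function has a positive lower bound depending only on the geometry and the coefficient bounds [1]. ∎

## 3 Mathematical model and problem specification

### 3.1 Dynamics of individual TCLs

Let $\mathsf R,\mathsf C,\mathsf P$ be the thermal resistance, capacitance and power of a load, and let $x_a$ be the constant ambient temperature. The temperature $X$ and the mode $S\in\{0,1\}$ obey
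$$dX=\big(a(x_a-X)-\kappa S\big)dt+\sigma\,d\mathcal B,\qquad a=\frac1{\mathsf{RC}},\quad\kappa=\frac{\mathsf P}{\mathsf C},\quad D=\frac{\sigma^2}2>0,\tag{1}$$
where $\mathcal B$ is a Brownian motion. The deadband has width $L$ and center $\theta(t)$. The load switches ON ($S=1$) at $\theta+L/2$ and OFF ($S=0$) at $\theta-L/2$. The aggregate power is a fixed multiple of the duty cycle
$$m(t)=\Pr(S_t=1).$$

This is the load model of [16] without forced switching. Unlike [16], we put no walls on the temperature axis and add no correction terms to the output.

### 3.2 Dynamics of the aggregate population

Fix a reference set-point $\theta^*$. Describe an OFF load by $x=X-\theta^*-L/2$ and an ON load by $x=\theta^*-L/2-X$. Put
$$p_0=p=\theta-\theta^*,\qquad p_1=-p,\qquad \beta_0=a(x_a-\theta^*),\qquad\beta_1=\kappa-\beta_0.$$
A load enters mode $i$ at $x=p_i-L$ and leaves it at $x=p_i$. In between, its drift is
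$$b_i(x)=\beta_i-a(x+L/2).$$

Let $f_i(\cdot,t)$ be the density in mode $i$, and let $U_i(x,t)=\int_x^\infty f_i$. Let $A_i(t)$ be the expected number of exits from mode $i$ up to time $t$. Itô's formula gives the coupled Fokker–Planck equations in integrated form:
$$\partial_tU_i=DU_i''-b_iU_i'-\dot A_i\mathbf 1_{\{x<p_i\}}+\dot A_{1-i}\mathbf 1_{\{x<p_i-L\}},\qquad \dot m=\dot A_0-\dot A_1.\tag{2}$$
These hold on $\mathbb R$, with $U_i=0$ for $x\ge p_i$. We write $A=A_0$.

Define
$$g_i(x)=\int_0^\infty e^{-b_i(x)u-aDu^2/2}\,du,\qquad T_i(x)=\int_{x-L}^xg_i.\tag{3}$$
Then $Dg_i'+b_ig_i=1$. The steady state for $\theta\equiv\theta^*$ has switching rate $J^*=1/(T_0(0)+T_1(0))$ and densities
$$f_i^*(x)=\frac{J^*}D\int_{\max\{x,-L\}}^0\exp\Big(-\frac1D\int_x^yb_i\Big)dy\qquad(x<0),\tag{4}$$
extended by zero to $x\ge0$.

Its duty cycle is $M=J^*T_1(0)$. As $\beta_i$ runs over $\mathbb R$, $T_i(0)$ decreases strictly from $\infty$ to $0$. Hence each $M\in(0,1)$ corresponds to exactly one set-point $\theta^*(M)$.

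### 3.3 Problem statement and basic assumptions

In Section 4, a *trajectory* satisfies the following assumptions.

- **(A1)** The set-point $\theta$ is deterministic and continuous. It may be generated by any feedback of population quantities.
- **(A2)** The initial densities are bounded and compactly supported, and $f_i(x,0)=0$ for $x>p_i(0)$.
- **(A3)** The output $m$ is locally absolutely continuous.

The density of $X_t$ is then bounded for $t\ge0$. For $t\ge1$ the bound depends only on $a,\kappa,D$. Indeed, (1) is an Ornstein–Uhlenbeck equation with a bounded extra drift. Duhamel's formula gives first an $L^2$ bound and then an $L^\infty$ bound, each with the integrable time singularity $t^{-3/4}$. In particular, no switch occurs at a fixed time with positive probability, so $A_i$ and $U_i$ are continuous.

We consider steady states with $\beta_0,\beta_1>0$, that is,
$$x_a-\mathsf{RP}<\theta^*<x_a.\tag{5}$$
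The state error is measured by
$$\|f-f^*\|=\max_i\sup_x\frac{|f_i-f_i^*|}{\omega_i},\qquad \omega_i(x)=\exp\Big(-\frac3{4D}\big(\beta_iz+\tfrac a2z^2\big)\Big),\quad z=(-x-L/2)_+.$$
For the steady state with duty cycle $M$, put
$$\mathcal E_M(t)=|\theta(t)-\theta^*|+\|f(t)-f^*\|,\qquad d(t)=|m(t)-M|+|\dot m(t)|.$$
The problem is to bound $\mathcal E_M$ by $d$ and a decaying transient. This is output-input stability in the sense of [12]. For $d\equiv0$, it says that the zero dynamics are stable.

## 4 Stability analysis of homogeneous populations

### 4.1 Output-input stability near a steady state

**Theorem 4.1.** *Fix $L,D,R,a_+>0$ and $0<\beta_-\le\beta_+$. There is $c_*>0$, depending only on these numbers, such that for each $a\in(0,a_+]$ there are $\Gamma,\nu>0$ with the following property. Let $\beta_0,\beta_1\in[\beta_-,\beta_+]$ and $\rho=\min\{R,c_*/a\}$. Every trajectory with $|\theta-\theta^*|\le\rho$ on $[s,t]$ satisfies*
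$$\mathcal E_M(t)\le\Gamma e^{-\nu(t-s)}\|f(s)-f^*\|+\Gamma\sup_{s<\tau<t}e^{-\nu(t-\tau)}d(\tau).\tag{6}$$
*The restriction on $\theta$ holds automatically on $[s,\infty)$ if $\|f(s)-f^*\|$ and $\sup_{(s,\infty)}d$ are sufficiently small.*

**Remark 4.1.** The theorem covers every steady state satisfying (5). The constant $c_*$ does not deteriorate as $a\to0$, and this will give the global result.

**Proof of Theorem 4.1.** The constants $c,C>0$ depend only on $L,D,R,a_+,\beta_\pm$. In Steps 1–5 we use only that $|p|\le\rho\le R$.

*Step 1: Error variables.* Put $R_1=R+L+1+D/\beta_-$ and $R_2=R_1+1$. Fix a smooth function $\eta$ equal to $1$ for $x\le-R-L-1$ and to $0$ for $x\ge-R-L$. Set
$$V_0=U_0-U_0^*+(m-M)\eta,\qquad V_1=U_1-U_1^*-(m-M)\eta.$$
These functions vanish at $-\infty$ and for $x\ge\max\{p_i,0\}$. By (2),
$$\partial_tV_i=DV_i''-b_iV_i'-\dot A\,\mathbf 1_{(p_i-L,p_i)}+J^*\mathbf 1_{(-L,0)}+O(d),\tag{7}$$
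where the last term is supported in $[-R-L-1,R]$. Define
$$N(t)=\max_i\sup_x|V_i'|/\omega_i,\qquad n(t)=\max_i\sup_{x>-R_1}|V_i'|.$$
Then $N\le C\|f-f^*\|$, $\ \|f-f^*\|\le N+C|m-M|$, and $|V_i|\le CN\omega_i$.

For one of the two modes, $V_i'=f_i^*$ on $(-|p|,0)$. By (4), $f_i^*(x)\ge c|x|$ on $[-R,0]$. Therefore
$$|p|\le CN.\tag{8}$$

For $x<-R-L-1$, the bounded function $u=V_i'$ solves $\partial_tu=Du''-b_iu'+au$. For $x\le-R_1$ we have $b_i^2\ge\beta_-^2+2aD$, and so
$$D\omega_i''-b_i\omega_i'+a\omega_i=\Big(\frac a4-\frac{3b_i^2}{16D}\Big)\omega_i\le-\gamma\omega_i,\qquad\gamma=\frac{3\beta_-^2}{16D}.$$
The maximum principle gives
$$N(t)\le e^{-\gamma(t-s)}N(s)+C\sup_{s\le\tau\le t}e^{-\gamma(t-\tau)}n(\tau).\tag{9}$$
With $R$ enlarged, this also shows that $\|f-f^*\|$ is locally bounded in time along any trajectory.

*Step 2: A differential inequality.* Put $r=aL/2D$ and
$$w(x)=\exp\Big(r\sum_{j\ge1}(-x-jL)_+\Big).$$
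The weight $w$ is non-increasing and equals $1$ on $[-L,\infty)$. Define
$$\tilde V_i=wV_i,\qquad Y_i(x)=\sum_{k\ge0}\tilde V_i(x+kL),\qquad K(x,t)=A(t)-J^*t+Y_0(x,t)+Y_1(-x,t).$$
With $z=(-x-L/2)_+$, convexity gives $\log w\le az^2/4D$. Hence $|\tilde V_i|\le CNe^{-cz}$ and $|Y_i|\le CN$. The function $K$ is continuous, and $|K'|\le CN$ on $[-R_2,R_2]$.

We first show that
$$|Y_0'(x)|+|Y_1'(-x)|=|K'(x)|.\tag{10}$$
To the left of both $0$ and $p$, $Y_1(-x)$ vanishes. To the right of both, $Y_0(x)$ vanishes. If $p<x<0$, then
$$Y_0(x)=-\sum_k(wU_0^*)(x+kL),\qquad Y_1(-x)=\sum_kU_1(-x+kL),$$
and both are non-decreasing in $x$. Symmetrically, both are non-increasing if $0<x<p$. This proves (10).

For $k\ge0$, call $(-(k+1)L,-kL)$ the $k$th cell. On this cell put
$$\tilde b_i(x)=b_i(x+kL),\qquad q_i(x)=kr\,b_i(x+kL/2).$$
For $x>0$ put $\tilde b_i=b_i$ and $q_i=0$. On the $k$th cell $w'/w=-kr$, so multiplying (7) by $w$ gives
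$$\partial_t\tilde V_i=D\tilde V_i''-\tilde b_i\tilde V_i'-q_i\tilde V_i-\frac{aL}2\sum_{j\ge1}\delta_{-jL}\tilde V_i-\dot A\,w\mathbf 1_{(p_i-L,p_i)}+J^*\mathbf 1_{(-L,0)}+O(d).\tag{11}$$
The weight has made the drift $\tilde b_i$ periodic on $x<0$. We sum (11) over the translates and examine three groups of terms.

(i) *Switching terms.* Since $w\ge1$, their contribution to $\partial_tK$, together with the derivative of $A-J^*t$, is at most
$$\dot A-J^*-\dot A\big(\mathbf 1_{\{x<p\}}+\mathbf 1_{\{x>p\}}\big)+J^*\big(\mathbf 1_{\{x<0\}}+\mathbf 1_{\{x>0\}}\big)=0.$$

(ii) *Drift terms.* At points $x+kL>0$ we have $\tilde V_i'=-f_i\le0$ and $\tilde b_i\le b_i(0)$. On the negative axis $\tilde b_i\ge b_i(0)$. Thus $-\sum_k(\tilde b_i\tilde V_i')(x+kL)$ is at most $-\tilde b_i(x)Y_i'(x)$ if $x<0$, and at most $-b_i(0)Y_i'(x)$ if $x>0$. By (10), the total contribution is at most $B|K'|$, where $B=\beta_++a_+L/2$.

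(iii) *Zero-order terms.* For $x<0$, only mode $0$ contributes. If $\xi\le-L$, then
$$\tilde V_0(\xi)=K(\xi)-K(\xi+L)+U_1(-\xi-L)\ge K(\xi)-K(\xi+L).$$
Also $q_0(\xi)-q_0(\xi+L)=r(\beta_0+a|\xi+L|)$. Summation by parts bounds the contribution of $q_0$ on the $k$th cell by
$$\sum_{j=1}^kr\big(\beta_0+a|x+jL|\big)\big(K(x+jL)-K(x)\big).\tag{12}$$
The point masses contribute at most
$$\frac{aL}2\sum_{j\ge1}\big(K(0)-K(-jL)\big)\delta_{-jL}.\tag{13}$$

Let $\mathcal JK$ be the sum of (12), (13), and their mirror images on $x>0$, with $\beta_1$ in place of $\beta_0$. We have proved
$$\partial_tK\le DK''+B|K'|+\mathcal JK+Cd.\tag{14}$$

The operator $\mathcal J$ generates jumps towards the origin. For $y\ge0$ it satisfies $\mathcal Jy\ge-Qy$, where the total rate $Q$ is as in Lemma 2.1, with uniform local bounds. From almost every $x$ with $|x|>L$, one jump lands in $[-L,L]$ and has rate at least $r\beta_-$.

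*Step 3: Decrease of the supremum.* Put
$$\bar K(t)=\sup_xK(x,t),\qquad\ell(t)=\int_{-R_2}^{R_2}\big(\bar K(t)-K(x,t)\big)dx.$$
We claim that, for times in the interval under consideration,
$$\bar K(t)\le\bar K(s)+C\int_s^td\quad(t\ge s),\qquad \bar K(s+2)\le\bar K(s)-ca\,\ell(s)+C\int_s^{s+2}d.\tag{15}$$
Subtracting $C\int d$ from $K$, we may drop the last term of (14).

Let $H\in C^1[t_0,t_1]$ satisfy $H(t_0)\ge\bar K(t_0)$. Set
$$y=H-K+\epsilon\big(\sqrt{1+x^2}+(D+B)(t-t_0)\big)+\mu,$$
where $\mu$ is chosen so that the minimum of $y$ on $\mathbb R\times[t_0,t_1]$ is zero. If $K\le H$ fails, then $\mu>0$ for small $\epsilon>0$. In that case $y>0$ at time $t_0$ and for large $|x|$. Since $\mathcal J\sqrt{1+x^2}\le0$,
$$\partial_ty\ge Dy''-B|y'|+\mathcal Jy+\dot H.$$
For constant $H$, this contradicts Lemma 2.1(a). The first inequality in (15) follows.

Now apply Lemma 2.1(b) to $\bar K(s)-K\ge0$. It gives $K\le\bar K(s)-h_0$ on $[-L,L]\times[s+1,s+2]$, where $h_0=c\,\ell(s)$. Repeat the preceding argument on $[s+1,s+2]$ with
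$$H(t)=\bar K(s)-h_0+h_0e^{-r\beta_-(t-s-1)}.$$
On $[-L,L]$ we have $y\ge\mu-\dot H/(r\beta_-)>0$. The jump into this interval therefore gives $\mathcal Jy+\dot H\ge-Qy$ for $|x|>L$. Lemma 2.1(a), applied on each side, again gives a contradiction. Hence $K\le H$. Since $1-e^{-r\beta_-}\ge ca$, this proves (15).

*Step 4: A functional that decreases more slowly.* By (3), $g_i$ is increasing and convex. It satisfies $g_i\ge c$ on $[-L,0]$, and
$$g_i\le C,\qquad g_i'\le Ca,\qquad g_i''\le Ca^2\qquad\text{on }(-\infty,R].$$
Choose $\alpha_0,\alpha_1>0$ such that
$$\alpha_0T_0(0)+\alpha_1T_1(0)=1,\qquad\alpha_0T_0'(0)=\alpha_1T_1'(0).$$
Then $\alpha_i\le C$. Define
$$W=A-J^*t+\sum_i\alpha_i\int g_iV_i\,dx.$$
Since $Dg_i''+(b_ig_i)'=0$, equation (7) gives a form of Wald's identity:
$$\dot W=-\big(\alpha_0T_0(p)+\alpha_1T_1(-p)-1\big)\dot A+O(d).$$
By the choice of $\alpha_i$, the bracket lies in $[0,Ca^2p^2]$.

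Test (2) with a fixed cutoff equal to $1$ on $[-R-L,R]$. This gives $A(s+1)-A(s)\le C(1+\sup_{[s,s+1]}d)$. By (8), $p^2\le C\rho N$. Consequently,
$$W(s)-W(s+1)\le Ca^2\rho\sup_{[s,s+1]}N+C\sup_{[s,s+1]}d.\tag{16}$$

We also need
$$-Ca^2\rho N\le\bar K-W\le CN.\tag{17}$$
The upper bound is immediate. For the lower bound, put
$$\pi_i(x)=\frac{g_i(x)}{w(x)}-\frac{g_i(x-L)}{w(x-L)}\ \ge\ \frac{T_i'(x)}{w(x)}\ >0.$$
Then $\int g_iV_i=\int\pi_iY_i$ and $\int_{-\infty}^0\pi_i=T_i(0)$. Moreover, $\pi_i=T_i'$ on $x>0$.

Let $\pi(x)$ equal $\alpha_0\pi_0(x)$ for $x<0$ and $\alpha_1\pi_1(-x)$ for $x>0$. This is a probability density, and
$$W-\int\pi K=\sum_i\int_0^\rho\big(\alpha_i\pi_i(x)-\alpha_{1-i}\pi_{1-i}(-x)\big)Y_i(x)\,dx.$$
Here $0\le Y_i\le CN$. The coefficient of $Y_i$ is at most
$$\alpha_iT_i'(x)-\alpha_{1-i}\frac{T_{1-i}'(-x)}{w(-x)}\le Ca^2x.$$
The last bound uses the choice of $\alpha_i$, the estimates $T_i'\le Ca$ and $|T_i''|\le Ca^2$, and $1-1/w(-x)\le Cax$. As $\int\pi K\le\bar K$, we obtain (17).

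*Step 5: Recovering the state from $\ell$.* Define $K^0$ like $K$, but with $w$ replaced by $1$, and put $\Phi=\partial_xK^0$. The proof of (10) still applies, so
$$n\le2\sup_{|x|<R_1}|\Phi|.$$
The switching terms now cancel exactly. Thus $\partial_t\Phi=D\Phi''+G'$, where $|\Phi|+|G|\le C(N+d)$ on $[-R_2,R_2]$.

Let $\zeta$ be a cutoff supported in $(-R_2,R_2)$ and equal to $1$ on $[-R_1,R_1]$. Then
$$(\partial_t-D\partial_x^2)(\zeta\Phi)=(\zeta G-2D\zeta'\Phi)'-\zeta'G+D\zeta''\Phi.$$
For $0<h\le1$, Duhamel's formula yields
$$n(t)\le2\big\|e^{hD\partial_x^2}(\zeta\Phi(t-h))\big\|_\infty+C\sqrt h\sup_{[t-h,t]}(N+d).\tag{18}$$
The first term is at most $CN(t-h)$. Insert this in (9) on a short time interval, absorb the term $C\sqrt h\sup N$, and iterate. We get
$$N(t)\le C\Big(N(s)+\sup_{[s,t]}d\Big)\qquad(s\le t\le s+1).\tag{19}$$

By integration by parts, the first term in (18) is also at most $Ch^{-1/2}\operatorname{osc}K^0(t-h)$. Oscillations are taken over $[-R_2,R_2]$. The description of the three regions in the proof of (10) shows that $|Y_i|\le2\operatorname{osc}K$ on $[-R_2,\infty)$. Since $wV_i=Y_i-Y_i(\cdot+L)$ and $|K'|\le CN$,
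$$\operatorname{osc}K^0\le C\operatorname{osc}K\le C\big(hN+\ell/h\big).$$
Hence, for $t\ge s+h$,
$$n(t)\le C\sqrt h\sup_{[t-h,t]}(N+d)+Ch^{-3/2}\ell(t-h).$$
Insert this in (9), using (19) on $[s,s+h]$. Multiply by $e^{\gamma t}$, take suprema, and fix $h$ small enough to absorb the term containing $N$. This gives
$$N(t)\le Ce^{-\gamma(t-s)}N(s)+C\sup_{s\le\tau\le t}e^{-\gamma(t-\tau)}\big(\ell(\tau)+d(\tau)\big).\tag{20}$$

*Step 6: Conclusion.* Let $N_j,\ell_j,d_j$ be the suprema over $[s+j,s+j+1]$. Suppose that $|p|\le\rho$ on $[s,s+k]$, where $k\ge3$ is an integer. By (19) and (20),
$$\sum_{j<k}N_j\le C\Big(N(s)+\sum_{j<k-2}\ell_j+\sum_{j<k}d_j\Big).$$
By (15),
$$ca\,\ell_j\le\bar K(s+j)-\bar K(s+j+3)+C(d_j+d_{j+1}+d_{j+2}).$$
Sum these inequalities, and use (15), (16) and (17):
$$ca\sum_{j<k-2}\ell_j\le3\big(\bar K(s)-\bar K(s+k)\big)+C\sum_{j<k}d_j\le CN(s)+Ca^2\rho\sum_{j<k}N_j+C\sum_{j<k}d_j.$$
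If $a\rho\le c_*$ with $c_*$ sufficiently small, the middle term can be absorbed. Thus, with $\Lambda=C/a\ge1$,
$$\sum_{j<k}N_j\le\Lambda\Big(N(s)+\sum_{j<k}d_j\Big).\tag{21}$$
By (19), this also holds for $k=1,2$.

We finish as in Datko's argument [6]. Fix $k\ge2\Lambda^2$ and let $\bar d=\sup_{[s,s+k]}d$. By (21), some $j<k$ satisfies $N(s+j)\le\Lambda(N(s)/k+\bar d)$. Applying (21) from time $s+j$ gives
$$N(s+k)\le\tfrac12N(s)+(\Lambda^2+\Lambda k)\bar d.$$
Iteration, together with (19) and (8), proves (6).

Finally, the argument for (8) gives $\min\{|p|,R\}\le C\|f-f^*\|$ without any restriction on $p$. For small data we therefore have $|p(s)|<\rho$. Estimate (6) then prevents the continuous function $|p|$ from reaching $\rho$. ∎

### 4.2 Global stability for long thermal time constants

The restriction on the set-point is removed by a bound that does not depend on $a$.

**Lemma 4.1.** *Let $0<\varepsilon<1/2$. There is $R_0$, depending only on $L,D,\kappa,\varepsilon$, with the following property. If $X_0$ has all exponential moments and $m(t)\in[\varepsilon,1-\varepsilon]$ for large $t$, then $|\theta(t)-\mathbb EX_t|\le R_0$ for large $t$.*

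**Proof.** Choose $\lambda>0$ such that $(1-\varepsilon)e^{\lambda L}\le1-\varepsilon/2$ and $2D\lambda\le\kappa\varepsilon/8$. Put $z_\pm=\mathbb Ee^{\pm\lambda(X_t-\theta(t))}$. Let $\mathbb E_\pm$ denote expectation with the normalized weight $e^{\pm\lambda X_t}$.

The factors containing $\theta(t)$ cancel in $z_+z_-$. Itô's formula and the inequality $\mathbb E_+X\ge\mathbb E_-X$ give
$$\frac d{dt}\log(z_+z_-)\le2D\lambda^2-\kappa\lambda\big(1-\mathbb E_+(1-S)-\mathbb E_-S\big).$$
OFF loads lie below $\theta+L/2$, and ON loads lie above $\theta-L/2$. Therefore
$$\mathbb E_+(1-S)\le\min\Big\{(1-m)e^{\lambda L},\frac{e^{\lambda L/2}}{z_+}\Big\},\qquad\mathbb E_-S\le\min\Big\{me^{\lambda L},\frac{e^{\lambda L/2}}{z_-}\Big\}.$$

For large $t$, both are at most $1-\varepsilon/2$. If $z_+z_-\ge Z:=16e^{\lambda L}/\varepsilon^2$, one of them is at most $\varepsilon/4$. The derivative above is then at most $-\kappa\lambda\varepsilon/8$. Hence $z_+z_-\le Z$ eventually.

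Since $z_\pm\ge\varepsilon e^{-\lambda L/2}$, each factor is eventually at most $Ze^{\lambda L/2}/\varepsilon$. Jensen's inequality completes the proof. ∎

**Theorem 4.2.** *Fix $L,D,\kappa>0$ and $0<\varepsilon<1/2$. There is $a_0>0$ such that, for every thermal time constant $\mathsf{RC}\ge1/a_0$, there are $\Gamma,\nu>0$ with the following property. Every trajectory with $m(t)\in[\varepsilon,1-\varepsilon]$ for large $t$ satisfies*
$$\limsup_{t\to\infty}\mathcal E_{m(t)}(t)\le\Gamma\limsup_{t\to\infty}|\dot m(t)|.\tag{22}$$
*If, in addition, $m(t)=M$ for large $t$, then $\mathcal E_M(t)=O(e^{-\nu t})$.*

**Proof.** The steady state with duty cycle $M\in[\varepsilon,1-\varepsilon]$ has mean temperature $x_a-\kappa M/a$. By Lemma 4.1,
$$|\theta^*(M)-x_a+\kappa M/a|\le R_0.$$
If $a\le a_+:=\kappa\varepsilon/(2R_0)$, it follows that $\beta_0,\beta_1\in[\kappa\varepsilon/2,\kappa]$. Apply Theorem 4.1 with these bounds and $R=2R_0+1$. Put $a_0=\min\{a_+,c_*/R\}$, so that $\rho=R$ for $a\le a_0$. Fix such an $a$. From now on, constants may depend on it.

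The function $e=\mathbb EX_t-x_a+\kappa m/a$ satisfies $\dot e=-ae+\kappa\dot m/a$. For large $\tau$ and all $M\in[\varepsilon,1-\varepsilon]$,
$$|\theta(\tau)-\theta^*(M)|\le2R_0+|e(\tau)|+\frac\kappa a|m(\tau)-M|.\tag{23}$$
If $m=M$ eventually, then $e\to0$. Estimate (6) applies on a half-line with $d=0$, which proves the last assertion.

In general, Lemma 4.1 shows that $\theta$ eventually stays in a bounded interval independent of the trajectory. Apply (9) with $R$ enlarged, together with the density bound of Section 3.3. We obtain $\mathcal E_M(t)\le C_1$ for all large $t$, uniformly in $M\in[\varepsilon,1-\varepsilon]$. The constant $C_1$ does not depend on the trajectory. It therefore suffices to prove (22) when $\limsup|\dot m|$ is small.

Take a small $\iota>\limsup|\dot m|$, and put $T=\nu^{-1}\log(1/\iota)$. For large $t$, choose $M=m(t)$. On $[t-T,t]$, the right-hand side of (23) is at most
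$$2R_0+\kappa\iota/a^2+\kappa\iota T/a\le R.$$
On the same interval, $d(\tau)\le\iota(1+t-\tau)$. Estimate (6) gives $\mathcal E_{m(t)}(t)\le C\iota$, and (22) follows. ∎

For arbitrary time constants, a failure of convergence would have to show in the switching count.

**Corollary 4.1.** *Assume (5), and let a trajectory satisfy $m\equiv M$. Then $A(t)-J^*t$ is bounded above. Moreover, either $\mathcal E_M$ decays exponentially or $\limsup_{t\to\infty}A(t)/t<J^*$.*

**Proof.** By Lemma 4.1, $p$ is bounded. Steps 1–5 of the proof of Theorem 4.1 therefore apply with some $R$. By (9), $N$ is bounded, so $\bar K=A-J^*t+O(1)$. By (15), $\bar K$ is non-increasing, which proves the first claim.

If $\limsup A(t)/t=J^*$, then (15) gives $\sum_{j<k}\ell_j=o(k)$ along a subsequence. By (20), $\inf_tN(t)=0$. The last assertion of Theorem 4.1 now gives exponential decay. ∎

## 5 Hidden oscillations in heterogeneous populations

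Let the loads share $\mathsf R,\mathsf P,x_a,L,\sigma$ and the set-point. Let their capacitance have a probability density $\mu$ on a compact interval $I\subset(0,\infty)$. The output is $\int_Im_{\mathsf C}\,\mu\,d\mathsf C$, where $m_{\mathsf C}$ is the duty cycle of the class with capacitance $\mathsf C$.

### 5.1 Frequency response

For one class and $\operatorname{Re}s>-a$, define
$$\psi_i(x)=\int_0^\infty u^{s/a}\big(b_i(x)+aDu\big)e^{-b_i(x)u-aDu^2/2}\,du.\tag{24}$$
Integration by parts shows that $D\psi_i''+b_i\psi_i'=s\psi_i$. For $\operatorname{Re}s\ge0$ and $x<0$, the ratio $\psi_i(x)/\psi_i(0)$ is the Laplace transform of the passage time from $x$ to $0$. Put
$$e_i=\frac{\psi_i(-L)}{\psi_i(0)},\qquad h_i=\frac{\psi_i'(0)-\psi_i'(-L)}{\psi_i(0)},\qquad H_{\mathsf C}(s)=\frac{J^*}s\,\frac{h_0(1-e_1)+h_1(1-e_0)}{1-e_0e_1}.\tag{25}$$
We have $|e_i|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$. The appendix shows that $-H_{\mathsf C}$ is the transfer function from $\theta$ to $m_{\mathsf C}$. The transfer function of the population is $-H_\mu$, where $H_\mu=\int_IH_{\mathsf C}\,\mu\,d\mathsf C$.

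For $\Omega>0$, let $\mathbb A$ be the Banach space of real $2\pi/\Omega$-periodic functions $u$ with mean zero and absolutely summable Fourier coefficients $u_k$.

**Lemma 5.1.** *For small $u\in\mathbb A$, let $\theta-\theta^*$ be the mean-zero primitive of $u$. Each class has a periodic regime under this set-point. The map*
$$u\mapsto\sum_{k\ne0}|k|^{1/2}(\dot m_{\mathsf C})_k\,e^{\mathrm ik\Omega t}$$
*is analytic from a neighborhood of $0$ in $\mathbb A$ into $\mathbb A$, with bounds uniform in $\mathsf C\in I$. Its derivative at $0$ multiplies $u_k$ by $-|k|^{1/2}H_{\mathsf C}(\mathrm ik\Omega)$. Moreover, uniformly in $\mathsf C\in I$,*
$$\sqrt s\,H_{\mathsf C}(s)\to2J^*/\sqrt D\qquad\text{as }s\to\mathrm i\infty\text{ along the imaginary axis}.\tag{26}$$

The proof is given in the appendix.

### 5.2 Loss of the minimum-phase property

**Theorem 5.1.** *Suppose that*
$$x_a-\mathsf{RP}+\frac L2<\theta^*<x_a-\frac L2,\qquad\theta^*\ne x_a-\frac{\mathsf{RP}}2.$$
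*For every compact interval $I\subset(0,\infty)$ of positive length, there is $\sigma_0>0$ such that the following statements hold for each $0<\sigma<\sigma_0$.*

*(i) There is $\Omega>0$ with this property. For each small $\epsilon>0$, there are a smooth positive probability density on $I$ and a $2\pi/\Omega$-periodic $C^1$ set-point*
$$\theta(t)=\theta^*+\epsilon\sin\Omega t+O(\epsilon^2)$$
*for which the population, in its periodic regime, has exactly constant power.*

*(ii) For some smooth positive probability density on $I$, the transfer function has a zero with positive real part.*

**Remark 5.1.** Each class in these populations satisfies Theorem 4.1. The hidden oscillation is caused by mixing the classes.

**Proof of Theorem 5.1.** Let $H(s;D)$ be the function (25) for unit capacitance. In this proof, $a,\beta_i,b_i$ refer to that class. Rescaling time gives
$$H_{\mathsf C}(s)=H(\mathsf Cs;\mathsf CD).$$

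*Step 1: The noiseless limit.* The hypotheses say that $b_i(0)>0$ and $\beta_0\ne\beta_1$. Put
$$u_i=\frac1{b_i(0)},\qquad v_i=\frac1{b_i(-L)},\qquad\tau_i=\frac1a\log\frac{u_i}{v_i}.$$
As $D\to0$, (24) converges to a nonzero multiple of $b_i^{-s/a}$, together with its derivative in $x$. Away from the zeros of the denominator below, $H(s;D)$ therefore converges to
$$H^\circ(s)=\frac{(u_0-v_0e^{-s\tau_0})(1-e^{-s\tau_1})+(u_1-v_1e^{-s\tau_1})(1-e^{-s\tau_0})}{(\tau_0+\tau_1)\big(1-e^{-s(\tau_0+\tau_1)}\big)}.$$

Let $\Omega_k=2\pi k/(\tau_0+\tau_1)$ and $\tau=\tau_0/(\tau_0+\tau_1)$. At $s=\mathrm i\Omega_k$, the numerator equals
$$n_k=\Sigma\,(1-\cos2\pi k\tau)-\mathrm i\,\Delta\sin2\pi k\tau,$$
where $\Sigma=u_0+v_0+u_1+v_1$ and $\Delta=(u_0-v_0)-(u_1-v_1)$. Since $u_i-v_i=aL/(\beta_i^2-a^2L^2/4)$, we have $\Delta\ne0$. Also $\tau\ne1/2$.

There are thus arbitrarily large $k$ for which neither $k\tau$ nor $(k+1)\tau$ is an integer. For such $k$, the numbers $n_k$ and $n_{k+1}$ are linearly independent over $\mathbb R$, because
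$$\frac{\operatorname{Im}n_k}{\operatorname{Re}n_k}=-\frac\Delta\Sigma\cot\pi k\tau.$$
Choose such a $k$ so large that, for some $\Omega>0$, both $\Omega_k/\Omega$ and $\Omega_{k+1}/\Omega$ lie in the interior of $I$.

On the two sides of these two poles, $H^\circ(\mathrm i\mathsf C\Omega)$ tends to infinity in the four directions $\pm\mathrm in_k$, $\pm\mathrm in_{k+1}$. Hence we can fix $\mathsf C_1,\dots,\mathsf C_4\in I$ and $D_0>0$ such that
$$\text{for }0<D<D_0,\text{ the four values }H(\mathrm i\mathsf C_j\Omega;\mathsf C_jD)\text{ lie in no closed half-plane whose boundary contains }0.\tag{27}$$
Put $\sigma_0=\sqrt{2D_0}$ and fix $D<D_0$.

*Step 2: A zero on the imaginary axis.* By (27), the function
$$\lambda\mapsto\int_I\exp\langle\lambda,H_{\mathsf C}(\mathrm i\Omega)\rangle\,d\mathsf C$$
is coercive on $\mathbb C$. At its minimum, the normalized integrand is a smooth positive density $\mu$ with $H_\mu(\mathrm i\Omega)=0$. By (26), there is a largest integer $l\ge1$ such that $H_\mu(\mathrm il\Omega)=0$.

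The values $H_{\mathsf C}(\mathrm il\Omega)$, $\mathsf C\in I$, do not lie on a line through $0$. Otherwise, by analyticity in $\mathsf C$, they would lie on that line for all $\mathsf C>0$. Taking $\mathsf C=\mathsf C_j/l$ would contradict (27) with $D/l$ in place of $D$.

Replace $\Omega$ by $l\Omega$. Then $H_\mu(\mathrm i\Omega)=0$. By (26), the numbers $|k|^{1/2}|H_\mu(\mathrm ik\Omega)|$, $|k|\ge2$, lie between two positive constants. For small $\lambda\in\mathbb C$, set
$$\mu_\lambda=\big(1+\langle\lambda,H_{\mathsf C}(\mathrm i\Omega)\rangle\big)\mu.$$
This is a smooth positive probability density. The real-linear map $\mathcal G\lambda=H_{\mu_\lambda}(\mathrm i\Omega)$ is given by a positive definite Gram matrix.

For $s$ near $\mathrm i\Omega$, the equation $H_{\mu_\lambda}(s)=0$ is therefore an invertible real-affine equation in $\lambda$, with a small solution. Taking $\operatorname{Re}s>0$ proves (ii).

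*Step 3: The nonlinear oscillation.* We use the implicit function argument of Hopf bifurcation theory [5], with $\lambda$ as parameter. Let $\mathcal F(u,\lambda)$ be the average against $\mu_\lambda$ of the maps in Lemma 5.1. Let $z\in\mathbb A$ have no harmonics of order $\pm1$. Since $\mathcal F(0,\lambda)=0$, the map
$$(\epsilon,z,\lambda)\mapsto\epsilon^{-1}\mathcal F\big(\epsilon(\Omega\cos\Omega t+z),\lambda\big)$$
extends analytically to $\epsilon=0$. It vanishes at the origin.

Its derivative in $(z,\lambda)$ at the origin has first Fourier coefficient $-\frac\Omega2\mathcal G\lambda$. Its other coefficients are $-|k|^{1/2}H_\mu(\mathrm ik\Omega)z_k$ for $|k|\ge2$. By Step 2, this derivative is an isomorphism onto $\mathbb A$.

The implicit function theorem gives zeros with $z,\lambda=O(\epsilon)$. At such a zero the aggregate power has derivative zero, which proves (i). ∎

## 6 Conclusion

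For identical loads, regulating the physical power also regulates the set-point and the temperature distribution. This holds locally near every steady state satisfying (5). It holds globally when the thermal time constant is sufficiently long and the duty cycle stays away from 0 and 1. No such statement holds for all heterogeneous populations, even when the spread of capacitances is small. For them, a small tracking error alone does not certify internal stability.

Two questions remain open. We have not proved global convergence of homogeneous populations for every time constant, and $a_0$ is not computed. Corollary 4.1 reduces this question to excluding constant-power trajectories that switch less often than the steady state. It also remains to find conditions on the noise and the parameter distribution under which a heterogeneous population is minimum phase.

## Appendix: Proof of Lemma 5.1

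All estimates below are uniform in $\mathsf C\in I$. Shift $x$ by $p_i(t)$, and put $v_i=\dot p_i+ap_i$ and $\mathcal L_if=Df''-(b_if)'$. The equations on $x<0$ become
$$\partial_tf_i=\mathcal L_if_i+j_{1-i}\delta_{-L}+v_if_i',\qquad f_i(0,t)=0,\qquad j_i=-Df_i'(0,t).\tag{28}$$
The output satisfies $\dot m=j_0-j_1$.

*Step 1: Resolvent estimates.* Let $\mathcal H_i$ be $L^2(-\infty,0)$ with weight $\exp(-D^{-1}\int_0^xb_i)$. In this space, the Dirichlet Ornstein–Uhlenbeck operator $\mathcal L_i$ is self-adjoint and negative, with compact resolvent and trivial kernel. Integration by parts gives
$$(-\mathcal L_i\phi,\phi)_{\mathcal H_i}=D\|\phi'\|_{\mathcal H_i}^2-a\|\phi\|_{\mathcal H_i}^2.$$
For imaginary $s$, the function $\phi=(s-\mathcal L_i)^{-1}F$ therefore satisfies
$$(1+|s|)\|\phi\|_{\mathcal H_i}+\|\phi'\|_{\mathcal H_i}+\|\phi''\|_{L^2(-L,0)}\le C\|F\|_{\mathcal H_i}.$$
By interpolation,
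$$\|\phi\|_{\mathcal H_i}+\|\phi'\|_{\mathcal H_i}+(1+|s|)^{1/4}\|\phi\|_{C^1[-L/2,0]}\le C\|F\|_{\mathcal H_i}.\tag{29}$$

For $F=\delta_{-L}$, the left-hand side of (29) is bounded by a constant. To see this, subtract the fundamental solution of $s+1-D\partial_x^2$ centered at $-L$, multiplied by a cutoff supported in $(-3L/2,-L/2)$. This function and its derivative are uniformly bounded. The remaining source is bounded and compactly supported. Pairing with $\psi_i$ shows that the solution for $F=\delta_{-L}$ has flux $e_i(s)$ at $0$.

Let $\mathcal X$ be the space of pairs $F=(F_0,F_1)$ with $\int F_i=0$ and norm
$$\|F\|_{\mathcal X}=\sum_i\big(\|F_i\|_{\mathcal H_i}+\|F_i\|_{L^\infty(-L/2,0)}\big).$$
For $s=\mathrm ik\Omega$, consider
$$s\phi_i=\mathcal L_i\phi_i+j_{1-i}\delta_{-L}+F_i,\qquad\phi_i(0)=0,\qquad j_i=-D\phi_i'(0).\tag{30}$$
It reduces to $j_i=j_i^\circ+e_ij_{1-i}$, where $j_i^\circ$ is the flux of $(s-\mathcal L_i)^{-1}F_i$.

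For $k\ne0$ we have $|1-e_0e_1|\ge c$, by the Riemann–Lebesgue lemma. For $k=0$ we have $j_i^\circ=0$ and $e_i=1$. In that case we choose $j_0=j_1$ so that $\phi$ has total mass zero. Thus (29) also holds for the solution of (30), and $F\mapsto\phi'$ is bounded on $\mathcal X$, uniformly in $k$.

Let $\zeta$ be a cutoff supported in $(-L/2,0]$ and equal to $1$ near $0$. For $k\ne0$, integration by parts and (29) give
$$j_i=\int_{-\infty}^0e^{x\sqrt{s/D}}(s-D\partial_x^2)(\zeta\phi_i)\,dx=\int_{-\infty}^0e^{x\sqrt{s/D}}\zeta F_i\,dx+O\big(|s|^{-3/4}\|F\|_{\mathcal X}\big).\tag{31}$$
In particular, $|j_i|\le C|k|^{-1/2}\|F\|_{\mathcal X}$.

*Step 2: The periodic regime.* Write $f=f^*+\phi$. Each Fourier mode of (28) has the form (30), with source the corresponding mode of $v_i\partial_x(f_i^*+\phi_i)$. Multiplication by $v_i$ has norm at most $C\|u\|_{\mathbb A}$ on $\ell^1(\mathbb Z;\mathcal X)$. For small $u$, a Neumann series gives a periodic solution that is analytic in $u$. By (31), the output map is analytic in the stated space.

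This solution has mass one. By Duhamel's formula for the absorbed diffusions, its fluxes solve the renewal equations of the switching process. It is therefore transported by the Markov kernel of that process. The positive and negative parts of an invariant signed measure of the period map are themselves invariant. Since the period map has a positive transition density, it has at most one invariant probability measure. Hence $f\ge0$, and $f$ is the periodic regime.

*Step 3: The derivative.* For a perturbation $p_ie^{st}$, the linearized equation is (30) with $F_i=(s+a)p_i\,\partial_xf_i^*$. The function $\psi_i'$ solves the same equation as $\psi_i$, with $s+a$ in place of $s$. Stationarity of $f_i^*$ therefore gives
$$(s+a)\int\psi_i'f_i^*=J^*\big(\psi_i'(0)-\psi_i'(-L)\big).$$
Pairing (30) with $\psi_i$, we obtain
$$j_i=e_ij_{1-i}-J^*h_ip_i.$$
Since $p_1=-p_0$, it follows that $j_0-j_1=-sH_{\mathsf C}(s)p_0$. This calculation is valid for all $s\ne0$ with $\operatorname{Re}s\ge0$, and it identifies the transfer function.

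Finally, $\partial_xf_i^*(0^-)=-J^*/D$. Formula (31) gives $j_i\sim-J^*p_i\sqrt{s/D}$ as $s\to\mathrm i\infty$, which is (26). ∎
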